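# Quantum Efron–Stein: four moments, and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tails of an observable measured on a product state $\rho_1\otimes\cdots\otimes\rho_n$. De Palma, Fanizza, Mowry and O'Donnell (2025) proved a quantum Efron–Stein inequality, which bounds the variance of the outcome by a sum of local terms. Classically, the same terms control every moment and give Gaussian tails. We show that in the quantum case they control the *fourth* moment, and no higher one. In particular, a 1-Lipschitz observable deviates from its mean by $t$ with probability at most $64n^2/t^4$, improving the known bound $n/t^2$. The order $n^2/t^4$ is optimal on $\rho^{\otimes n}$ for every $\rho$ except the maximally mixed state. Thus McDiarmid's inequality fails for quantum product states.

We then show that the lost confidence can be recovered by a different measurement. Given $c=2$ copies of each unknown $\rho_i$, one can test the mean of a 1-Lipschitz observable to within $t$ with error probability $\exp(-\Omega(t^2/n))$, which is optimal. Given $c=1$ copy, one can achieve $\exp(-\Omega(t^3/n^2))$. All upper bounds are independent of the local dimensions.

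## 1 Introduction

*Concentration of measure* is a basic principle of statistics: a quantity that depends only a little on each of many independent inputs is nearly constant. In the classical setting, let $x$ be a function of $n$ independent inputs, let $x^{(i)}$ be its value after the $i$th input is resampled, and put $V=\frac12\sum_i \mathbf E[(x-x^{(i)})^2\mid\text{inputs}]$. The Efron–Stein inequality [ES81] says that $\mathbf{Var}[x]\le \mathbf E[V]$.

The same $V$ governs much more than the variance. One has $\|x-\mathbf E x\|_p\le O(\sqrt p)\,\|\sqrt V\|_p$ for all $p\ge2$ [BBLM05], and a bound $V\le v$ gives tails $2\exp(-\Omega(t^2/v))$ [BLM03]. Up to constants, this includes McDiarmid's bounded differences inequality [McD89].

**The quantum setting.** Let $\varrho=\rho_1\otimes\cdots\otimes\rho_n$ be a state on a finite-dimensional space $\bigotimes_i\mathcal H_i$, and let $X$ be an observable with mean $\mu=\mathbf E_\varrho[X]=\operatorname{Tr}[\varrho X]$. We write $\Pr_\varrho$ for the distribution of the outcome when $X$ is measured. Following De Palma, Fanizza, Mowry and O'Donnell [DFMO25], put $\mathcal E_iX=\operatorname{Tr}_i[\rho_iX]\otimes I_i$ and $\mathcal D_iX=X-\mathcal E_iX$. The counterpart of the classical $V$ is the observable
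$$V=\frac12\sum_{i=1}^n\Big((\mathcal D_iX)^2+\mathcal E_i\big[(\mathcal D_iX)^2\big]\Big).$$

As in [DMTL21], $X$ is *1-Lipschitz* if, for every $i$, it is within operator norm $1/2$ of an observable acting trivially on $\mathcal H_i$. In that case $\|\mathcal D_iX\|\le1$, and hence $\|V\|\le n$, for every product state.

**Prior work.** Two results frame our question.

**Theorem 1.1** ([DFMO25]). *$\mathbf{Var}_\varrho[X]\le\sum_i\mathbf E_\varrho[(\mathcal D_iX)^2]=\mathbf E_\varrho[V]$.*

**Theorem 1.2** ([DMTL21]). *If $X$ is 1-Lipschitz and $\varrho$ is the maximally mixed state of $n$ qudits, then $\Pr_\varrho[|X-\mu|\ge t]\le2\exp(-2t^2/n)$.*

For a general 1-Lipschitz observable on a general product state, the best tail bound we are aware of is Chebyshev's $n/t^2$ [DMRS23, DFMO25]. We therefore ask: *how many moments does the quantum Efron–Stein observable $V$ control?*

**Non-identical sources.** The question matters in the testing model of [DFMO25], where each source $\rho_i$ supplies only a fixed number $c$ of copies. With identical copies, a variance bound is enough, because one can repeat the experiment and take a median. With $c=1$ or $c=2$, a general observable of all the sources can be measured only once or twice, so high confidence has to come from somewhere else.

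## 2 Our results and methods

### 2.1 Four moments, and no more

Our first result extends Theorem 1.1 by two moments.

**Theorem 2.1.** (In Section 6.) *For every product state and every observable,*
$$\mathbf E_\varrho[(X-\mu)^4]\le64\,\|V\|\cdot\mathbf E_\varrho[V].$$
*In particular, if $X$ is 1-Lipschitz, then $\Pr_\varrho[|X-\mu|\ge t]\le64n^2/t^4$.*

This is the end of the line, even for identical sources.

**Theorem 2.2.** (In Section 7.) *There is a universal constant $C$ with the following property. Let $\rho$ have two eigenvalues that differ by $\gamma>0$, and let $\varrho=\rho^{\otimes n}$. For every $t$ with $C\sqrt n/\gamma\le t\le\gamma n/8$, some 1-Lipschitz observable has*
$$\Pr_\varrho[X-\mu\ge t]\ge\frac{\gamma^2n^2}{C\,t^4}.$$

A 1-Lipschitz observable has $\|X-\mu\|\le n$. So for fixed $p>4$ and fixed $\rho$ that is not maximally mixed, the largest possible value of $\mathbf E_\varrho|X-\mu|^p$ is $\Theta(n^{p-2})$, whereas classically it is $O(n^{p/2})$. Theorem 1.2 is sometimes quoted for general product states, but Theorem 2.2 shows that it cannot be extended to them.

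**Why four?** Here is the intuition. Purify each source, and call a source *excited* if it is orthogonal to its purification. A state in which $X$ is displaced by $t$ must have about $t^2/\|V\|$ excited sources. The right-hand side of Theorem 1.1 counts the excitations in the vector obtained by applying $X-\mu$ to the purification. An outcome at distance $t$ therefore pays $t^2$ for its weight in that vector, and another $t^2/\|V\|$ for its excitations.

The operator norm in Theorem 2.1 cannot be replaced by a moment of $V$. In fact, the inequality of [BBLM05] fails for every $p>2$.

**Proposition 2.3.** (In Section 7.) *On $|000\rangle$ there is a family of observables for which $V$ equals $3$ with certainty, while $\mathbf E|X-\mu|^p$ is unbounded for each $p>2$.*

### 2.2 Smoother observables

For $S\subseteq[n]$, write $\mathcal D_S=\prod_{i\in S}\mathcal D_i$ and $\mathcal E_S=\prod_{i\in S}\mathcal E_i$. Call $X$ *$r$-smooth* for $\varrho$ if $\|\mathcal D_SX\|\le n^{(1-|S|)/2}$ whenever $1\le|S|\le r$. Each additional order of smoothness buys exactly two moments.

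**Theorem 2.4.** (In Section 7.) *For every integer $r\ge1$ there are constants $C_r,C_r'$ such that:*

1. *If $X$ is $r$-smooth for $\varrho$, then $\mathbf E_\varrho[(X-\mu)^{2r+2}]\le C_rn^{r+1}$.*
2. *Let $\varrho,\gamma$ be as in Theorem 2.2, and let $C_r'\sqrt n/\gamma^r\le t\le\gamma n/8$. Some 1-Lipschitz $X$, which is $r$-smooth for every product state, has $\Pr_\varrho[X-\mu\ge t]\ge\gamma^{2r}(n/t^2)^{r+1}/C_r'$.*

### 2.3 Recovering exponential confidence

Theorem 2.2 concerns the measurement of $X$ itself. An algorithm that only wants to test the value of $\mu$ may measure something else, though it does not know the $\rho_i$. Two copies of each source turn out to restore the full classical exponent.

**Theorem 2.5.** (In Section 8.) *Fix an observable $X$, a real number $a$, and $t,v>0$. Given $c=2$ copies each of unknown states $\rho_1,\dots,\rho_n$ for which $\|V\|\le v$, one can distinguish $\mu\le a$ from $\mu\ge a+t$ with error probability $\exp(-\Omega(t^2/v))$.*

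For 1-Lipschitz observables the exponent is $t^2/n$. This is optimal for $\sqrt n\le t\le n/2$, already for the number of heads among $n$ classical coins. With one copy we obtain the following.

**Theorem 2.6.** (In Section 8.) *Fix a 1-Lipschitz $X$, a real number $a$, and $0<t\le n$. Given $c=1$ copy each of unknown states $\rho_1,\dots,\rho_n$, one can distinguish $\mu\le a$ from $\mu\ge a+t$ with error probability $\exp(-\Omega(t^3/n^2))$.*

For $t=\Theta(n)$ this is $e^{-\Omega(n)}$, whereas the outcome of $X$ can be off by $t$ with probability $\Omega(1/n^2)$.

The quantum $W_1$ distance is dual to the Lipschitz constant [DMTL21]. By the minimax theorem, two sets of product states whose convex hulls are at $W_1$ distance $t$ are separated with gap $t$ by a single 1-Lipschitz observable. Thus both theorems apply to any two such composite hypotheses.

### 2.4 Technical tools

All our upper bounds start from an operator inequality, Theorem 6.1:
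$$(X-\mu)^2\le32\|V\|\,(N+1),$$
where $N$ counts excited sources. To prove it, we measure $X$ weakly and apply a transport inequality to the post-measurement state.

Theorems 2.5 and 2.6 also use a method for amplifying a test without fresh copies. We alternate two operations: averaging the test over randomly discarded subsystems, and applying the polynomial $3x^2-2x^3$. The discarded subsystems keep a record of the excitations, so averaging suppresses transitions that create many of them at once. The polynomial then squares the error.

## 3 Related work

**Quantum concentration inequalities.** Exponential or Gaussian tails are known for sums of local terms [Ans16, Kuw16, AM23, DP25] and for quantum U-statistics [DWC26]. For general observables and full-rank states, De Palma and Rouzé [DR22] obtain Gaussian tails in terms of the Lipschitz constant of $\varrho^{-1/2}X\varrho^{1/2}$, which can be far larger than that of $X$. The results closest to ours are the variance bounds of [DMRS23, Lemma F.1] and [DFMO25].

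**Noncommutative moment inequalities.** Higher-moment and Talagrand-type inequalities are known in the tracial setting [JZ15, CL26], and Efron–Stein inequalities are known for random matrices with classical inputs [PMT16]. The non-tracial inequalities of Junge and Xu [JX03] concern weighted norms such as $\|X\varrho^{1/p}\|_p$. For $p>2$ these do not control outcome moments. On a pure state, for example, they reduce to the second moment. For classical higher-order differences, see [BGS19].

**Origins of the methods.** Lemma 6.2 is a transport–information inequality in the sense of [GLWY09]. Its proof by integration along a semigroup follows a standard pattern [OV00, RD19]. Noisy measurements that disturb product states only slightly are the theme of [AR19]. The polynomial $3x^2-2x^3$ is the usual majority-of-three amplifier, and amplification from a single copy of a state goes back to [MW05], in a different setting.

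## 4 Future directions, and paper outline

We do not know whether the exponent $t^3/n^2$ in Theorem 2.6 is optimal when $t=o(n)$. In particular, we have not shown that the second copy in Theorem 2.5 is necessary. If it is, this would reverse the phenomenon of [DFMO25], where the classical problem needs two samples per source and the quantum problem needs one. It would also be interesting to find the sharp dependence of the tail on $\gamma$ as $\rho$ approaches the maximally mixed state.

**Outline of the paper.** Section 5 sets up the purified picture. Section 6 proves Theorem 2.1. Section 7 proves Theorem 2.4, whose second part with $r=1$ is Theorem 2.2, and also Proposition 2.3. Section 8 proves Theorems 2.5 and 2.6.

## 5 Preliminaries

**Notation 5.1.** Let $\omega_i\in\mathcal L_i=\mathcal H_i\otimes\mathcal H_i'$ be any finite-dimensional purification of $\rho_i$, and let $\omega=\bigotimes_i\omega_i$. Operators act as the identity on factors that are not mentioned. Define
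$$P_i=|\omega_i\rangle\langle\omega_i|,\qquad Q_i=I-P_i,\qquad N=\sum_iQ_i,\qquad D_i=\mathcal D_iX.$$
We write $\mathbf 1[\cdot]$ for spectral projectors.

The maps $\mathcal E_i$ are commuting contractions. For any operator $Y$ on $\bigotimes_i\mathcal H_i$, the operator $\mathcal E_iY$ commutes with $P_i$, and $P_iYP_i=(\mathcal E_iY)P_i$.

**Fact 5.2.** *The vector $\psi=(X-\mu)\omega$ satisfies $\|\psi\|^2\le\langle\psi,N\psi\rangle=\mathbf E_\varrho[V]$.*

*Proof.* We have $Q_i\psi=D_i\omega$, which gives the equality. Also $\psi\perp\omega$, and $N\ge I$ on $\omega^\perp$. ∎

This is Theorem 1.1 in purified form.

**Fact 5.3.** *For every vector $\psi$, we have $\sum_i\big(\|D_i\psi\|+\|D_iP_i\psi\|\big)^2\le4\|V\|\,\|\psi\|^2$.*

*Proof.* Since $P_iD_i^2P_i=\mathcal E_i[D_i^2]P_i\le\mathcal E_i[D_i^2]$, we have $\sum_i(\|D_i\psi\|^2+\|D_iP_i\psi\|^2)\le2\langle\psi,V\psi\rangle$. Now use $(x+y)^2\le2x^2+2y^2$. ∎

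## 6 The fourth moment

In this section we write $v=\|V\|$. We will show:

**Theorem 6.1.** *For every vector $\psi\in\bigotimes_i\mathcal L_i$,*
$$\|(X-\mu)\psi\|\le4\sqrt v\,\big(\|N^{1/2}\psi\|+\|\psi\|\big).$$
*Consequently $(X-\mu)^2\le32v(N+1)$.*

Theorem 2.1 follows by taking $\psi=(X-\mu)\omega$. Indeed, Fact 5.2 then gives $\|(X-\mu)^2\omega\|\le8\sqrt{v\,\mathbf E_\varrho[V]}$.

To prove Theorem 6.1, we may assume $\mu=0$. We may also assume $v>0$, since otherwise $X$ is a scalar. We need two lemmas.

**Lemma 6.2.** *Every state $\tau$ on $\bigotimes_i\mathcal L_i$ satisfies $|\mathbf E_\tau[X]|\le4\sqrt{v\,\mathbf E_\tau[N]}$.*

**Lemma 6.3.** *For every unit vector $\psi$ and real $u$, we have $\|N^{1/2}e^{\mathrm iuX}\psi\|\le\|N^{1/2}\psi\|+2|u|\sqrt v$.*

*Proof of Theorem 6.1.* Let $\|\psi\|=1$, and let $\varphi$ be the centered Gaussian density with variance $\sigma^2$. Measure $\psi$ with the Kraus operators $\varphi(y-X)^{1/2}$, $y\in\mathbb R$, and let $\psi_y$ be the normalized post-measurement state.

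The outcome $y$ is distributed as $x$ plus independent noise with density $\varphi$, where $x$ is the outcome of measuring $X$ on $\psi$. Moreover $\langle\psi_y,X\psi_y\rangle=\mathbf E[x\mid y]$.

Let $u$ be a centered Gaussian with variance $1/(4\sigma^2)$. For real $x,x'$ we have
$$\int\sqrt{\varphi(y-x)\varphi(y-x')}\,dy=e^{-(x-x')^2/(8\sigma^2)}=\mathbf E_u\,e^{\mathrm iu(x-x')}.$$
So the average post-measurement state is $\mathbf E_u\,e^{\mathrm iuX}|\psi\rangle\langle\psi|e^{-\mathrm iuX}$. By Lemma 6.3 and the triangle inequality in $L_2$,
$$\big(\mathbf E_y\langle\psi_y,N\psi_y\rangle\big)^{1/2}\le\|N^{1/2}\psi\|+\sqrt v/\sigma.$$

Conditional expectation minimizes mean squared error, so $\|x-\mathbf E[x\mid y]\|_2\le\|x-y\|_2=\sigma$. Applying Lemma 6.2 to each $\psi_y$, we conclude that
$$\|X\psi\|=\|x\|_2\le\|\mathbf E[x\mid y]\|_2+\sigma\le4\sqrt v\,\|N^{1/2}\psi\|+\frac{4v}\sigma+\sigma.$$
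Take $\sigma=2\sqrt v$. ∎

*Proof of Lemma 6.2.* Since $P_iD_iP_i=0$, we have $D_i=Q_iD_i+P_iD_iQ_i$. For a unit vector $\psi$, Cauchy–Schwarz and Fact 5.3 give
$$\Big|\sum_i\langle\psi,D_i\psi\rangle\Big|\le\sum_i\|Q_i\psi\|\big(\|D_i\psi\|+\|D_iP_i\psi\|\big)\le2\sqrt{v\,\langle\psi,N\psi\rangle}.$$
By concavity of the square root, the same bound holds for mixed states.

Starting from $\tau$, reset each factor $\mathcal L_i$ to $\omega_i$ independently at rate $1$, and let $\tau_s$ be the state at time $s$. In the Heisenberg picture, resetting factor $i$ sends $X$ to $X-D_i$ and $N$ to $N-Q_i$. Hence $\mathbf E_{\tau_s}[N]=e^{-s}\mathbf E_\tau[N]$, and
$$\Big|\frac d{ds}\mathbf E_{\tau_s}[X]\Big|=\Big|\sum_i\mathbf E_{\tau_s}[D_i]\Big|\le2e^{-s/2}\sqrt{v\,\mathbf E_\tau[N]}.$$
As $s\to\infty$ we have $\mathbf E_{\tau_s}[X]\to\mu=0$. Integrating over $s$ proves the lemma. ∎

*Proof of Lemma 6.3.* We have $[Q_i,X]=D_iP_i-P_iD_i$. By Fact 5.3, $\sum_i\|[Q_i,X]\phi\|^2\le4v$ for every unit vector $\phi$. Duhamel's formula gives
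$$Q_ie^{\mathrm iuX}\psi=e^{\mathrm iuX}Q_i\psi+\mathrm i\int_0^ue^{\mathrm i(u-s)X}[Q_i,X]e^{\mathrm isX}\psi\,ds.$$
Apply the triangle inequality in the direct sum over $i$. ∎

## 7 Higher moments

### 7.1 The upper bound for smooth observables

*Proof of Theorem 2.4(1).* Let $Y=(X-\mu)/\sqrt n$, so that $\|\mathcal D_AY\|\le n^{-|A|/2}$ for $1\le|A|\le r$. Put $Q_S=\prod_{i\in S}Q_i$ and $\|\psi\|_{(j)}^2=\sum_{|S|\le j}\|Q_S\psi\|^2$. We claim that
$$\|Y\psi\|_{(j)}\le O_r(1)\,\|\psi\|_{(j+1)}\qquad(0\le j\le r).\tag{1}$$
Applying (1) repeatedly gives $\|Y^{r+1}\omega\|\le O_r(1)\|\omega\|_{(r+1)}=O_r(1)$, as required.

To prove (1), fix $S$ with $|S|\le j$ and expand $Y=\sum_{A\subseteq S}\mathcal E_{S\setminus A}\mathcal D_AY$. The term indexed by $A$ commutes with $Q_{S\setminus A}$. Also $\|Y-\mathcal E_SY\|\le r$, by telescoping. Therefore
$$\|Q_SY\psi\|\le\|YQ_S\psi\|+r\|Q_S\psi\|+\sum_{\emptyset\ne A\subseteq S}n^{-|A|/2}\|Q_{S\setminus A}\psi\|.$$

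The right side has $O_r(1)$ terms, so it suffices to sum the square of each over $S$. For the first term, Theorem 6.1 gives
$$\|YQ_S\psi\|^2\le32\Big(\|Q_S\psi\|^2+\sum_i\|Q_{S\cup\{i\}}\psi\|^2\Big),$$
and each set arises as $S\cup\{i\}$ in at most $2(r+1)$ ways. The second term is immediate. In the last sum, once $S\setminus A$ and $|A|$ are fixed, there are at most $n^{|A|}$ choices of $A$, which cancels the factor $n^{-|A|}$. This proves (1). ∎

### 7.2 Heavy tails

Our example is a sum of one-body terms, plus a small multiple of a global rotation that displaces this sum.

*Proof of Theorem 2.4(2).* Let $|0\rangle,|1\rangle$ be eigenvectors of $\rho$ whose eigenvalues satisfy $\lambda_0-\lambda_1=\gamma$. Let $A=|0\rangle\langle1|+|1\rangle\langle0|$. Choose $\theta\in(0,\pi/2]$ with $\gamma n\sin\theta=8t$. Let $U$ be the rotation
$$|0\rangle\mapsto\cos\tfrac\theta2|0\rangle+\sin\tfrac\theta2|1\rangle,\qquad|1\rangle\mapsto-\sin\tfrac\theta2|0\rangle+\cos\tfrac\theta2|1\rangle,$$
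extended by the identity on the orthogonal complement. Define
$$R=U^{\otimes n},\qquad g=\frac{\sqrt n}{(\theta\sqrt n)^r},\qquad X=\frac14\Big(\sum_iA_i+g\,(R+R^\dagger)\Big).$$
Write $s=t/\sqrt n$, which we may assume is at least $1$. Then $1\le\theta\sqrt n\le4\pi s/\gamma$, and so
$$g\theta\le1,\qquad\sqrt n\Big(\frac\gamma{4\pi s}\Big)^r\le g\le\sqrt n.\tag{2}$$

We first check regularity. Since $\|U-I\|\le\theta/2$, deleting $A_i$ and the $i$th factor of $R$ changes $X$ by at most $(1+g\theta)/4\le1/2$. Thus $X$ is 1-Lipschitz. For any product state and $2\le|S|\le r$, the map $\mathcal D_S$ annihilates $\sum_iA_i$, and $\|\mathcal D_SR\|\le\theta^{|S|}$. Hence $\|\mathcal D_SX\|\le g\theta^{|S|}\le n^{(1-|S|)/2}$, and $X$ is $r$-smooth.

Next, let $\phi=R\omega$, which purifies the product state $R\varrho R^\dagger$. Direct calculation gives
$$\operatorname{Tr}[\rho A]=0,\qquad\operatorname{Tr}[\rho U^\dagger AU]=\gamma\sin\theta,\qquad\operatorname{Tr}[\rho U^\dagger A]=\gamma\sin\tfrac\theta2,$$
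and $\operatorname{Tr}[\rho U^j]\in[0,1]$ for $|j|\le2$. It follows that $0\le\mu\le g/2$ and $\langle\phi,X\phi\rangle=\mu+2t$. It also follows that every term in $\langle\phi,X\omega\rangle$ is nonnegative. Keeping only the term $\langle\phi,R\omega\rangle=1$, we get $\langle\phi,X\omega\rangle\ge g/4$.

Let $\Pi=\mathbf 1[X\ge\mu+t]$. Since $\Pi$ commutes with $X$,
$$\frac g4\le\langle\phi,X\omega\rangle\le\|X\phi\|\,\|\Pi\omega\|+\|(I-\Pi)\phi\|\,\|X\omega\|.\tag{3}$$
In both states the variance of $X$ is at most $n$, so $\|X\omega\|\le2\sqrt n$ and $\|X\phi\|\le4t$. Part (1) of the theorem, applied to $R\varrho R^\dagger$, gives $\|(I-\Pi)\phi\|\le\sqrt{C_r}\,s^{-r-1}$ by Markov's inequality.

If $s\ge16\sqrt{C_r}(4\pi/\gamma)^r$, then by (2) the last term of (3) is at most $g/8$. In that case
$$\Pr_\varrho[X-\mu\ge t]^{1/2}=\|\Pi\omega\|\ge\frac g{32t}\ge\frac1{32}\Big(\frac\gamma{4\pi}\Big)^rs^{-r-1}.\qquad∎$$

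### 7.3 Moments of $V$ do not suffice

*Proof of Proposition 2.3.* Let $B=|000\rangle\langle111|+|111\rangle\langle000|$, let $F$ project onto the strings of weight at least $2$, and put $X=B+MF$ for $M\ge1$. Then $\mu=0$ and $\mathcal D_iB=B$.

The operator $\mathcal D_iF$ projects onto the strings of weight $2$ whose $i$th bit is $1$. Hence $D_i^2=B^2+M^2\mathcal D_iF$ and $\mathcal E_i[D_i^2]=\mathcal E_i[B^2]$. Both fix $|000\rangle$, so $V|000\rangle=3|000\rangle$.

On the span of $|000\rangle$ and $|111\rangle$, the observable $X$ acts as $\left(\begin{smallmatrix}0&1\\1&M\end{smallmatrix}\right)$. Its eigenvalue $\lambda\ge M$ is observed with probability $1/(1+\lambda^2)$. Thus $\mathbf E|X|^p\ge M^{p-2}/2$. ∎

## 8 Testing with exponential confidence

### 8.1 Amplification without fresh copies

Let $f(x)=3x^2-2x^3$. On $[0,1]$ we have $0\le f(x)\le\min\{1,3x^2\}$ and $1-f(x)=f(1-x)$.

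**Definition 8.1.** An operator $0\le W\le I$ is *$(H,k,\delta)$-small* if $\langle\psi,W\psi\rangle\le\delta$ for every unit vector $\psi$ in the range of $\mathbf 1[H\le k]$.

**Lemma 8.2.** *Let $0<\epsilon,\delta\le1$. For each $i$, let $J_i:\mathcal S_i\to\mathcal S_i'$ be an isometry. Let $h_i$ on $\mathcal S_i$, and $h_i',G_i$ on $\mathcal S_i'$, be operators between $0$ and $I$ such that*
$$J_i^\dagger h_i'J_i\le h_i,\qquad J_i^\dagger G_iJ_i=\epsilon h_i.\tag{4}$$
*Put $J=\bigotimes_iJ_i$, $H=\sum_ih_i$ and $H'=\sum_ih_i'$. Suppose that $W$ commutes with every $G_i$ and is $(H',k,\delta)$-small. If $0<2\Delta<\sqrt k$ and $e^{-\epsilon\Delta^2/2}\le\delta$, then $f(J^\dagger WJ)$ is $\big(H,(\sqrt k-2\Delta)^2,51\delta^2\big)$-small.*

*Proof.* Let $M=J^\dagger WJ$, $k_1=(\sqrt k-\Delta)^2$ and $k_2=(\sqrt k-2\Delta)^2$. We twice use the identity
$$x(z-1)+y(z^{-1}-1)=-(\sqrt y-\sqrt x)^2\qquad\text{for }z=\sqrt{y/x}.\tag{5}$$

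First, for $z\ge1$ we have $z^{h_i'}\le I+(z-1)h_i'$, so (4) gives $J^\dagger z^{H'}J\le e^{(z-1)H}$. Let $\phi$ be a unit vector in the range of $\mathbf 1[H\le k_1]$, and take $z=\sqrt{k/k_1}$. By (5) and the inequality $-\ln z\le z^{-1}-1$,
$$\|\mathbf 1[H'>k]J\phi\|^2\le z^{-k}e^{(z-1)k_1}\le e^{-\Delta^2}\le\delta.$$
Thus $\|W^{1/2}J\phi\|\le2\sqrt\delta$. In other words, $M$ is $(H,k_1,4\delta)$-small.

Second, take $z=\sqrt{k_1/k_2}$ and let $Z=\bigotimes_i(I+(z-1)G_i)$, which commutes with $W$. By convexity, $(I+(z-1)G_i)^{-1}\le I+(z^{-1}-1)G_i$. Hence (4) gives
$$J^\dagger ZJ\le e^{\epsilon(z-1)H},\qquad J^\dagger Z^{-1}J\le e^{\epsilon(z^{-1}-1)H}.$$
Let $\psi$ and $\phi$ be unit vectors in the ranges of $\mathbf 1[H>k_1]$ and $\mathbf 1[H\le k_2]$, respectively. By (5),
$$|\langle\psi,M\phi\rangle|=|\langle Z^{-1/2}J\psi,\,WZ^{1/2}J\phi\rangle|\le e^{-\epsilon\Delta^2/2}\le\delta.$$

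Splitting $M\phi$ according to whether $H\le k_1$, we obtain $\|M\phi\|^2\le(4\delta)^2+\delta^2$. Since $f(M)\le3M^2$, the lemma follows. ∎

**The schedule.** Both algorithms iterate the lemma in the same way. They choose a total rate $\bar\epsilon\le1$ and a level $k$, and they achieve error probability at most
$$\exp(-\bar\epsilon k/5120).\tag{6}$$
If $\bar\epsilon k<2560$, a fair coin achieves (6). Otherwise $k\ge1$, and we let $m\ge0$ be the largest integer with $2^m\le\bar\epsilon k/2560$. Define
$$w_j=\tfrac14\,2^{(j-m)/3},\qquad\epsilon_j=\bar\epsilon w_j,\qquad\Delta_j=\tfrac12\sqrt k\,w_j,\qquad\delta_j=\tfrac1{51}e^{-2^j}.$$
Since $\sum_{j<m}w_j<1$, we have $\sum_{j<m}\epsilon_j\le\bar\epsilon$ and $\sum_{j<m}2\Delta_j<\sqrt k$. Also $\delta_{j+1}=51\delta_j^2$, and
$$\epsilon_j\Delta_j^2/2=2^{j-m}\,\bar\epsilon k/512\ge5\cdot2^j\ge\ln(1/\delta_j).$$

Each algorithm specifies a test $0\le W_0\le I$ and unital completely positive maps $\mathcal N_\epsilon$, none of which depend on $\varrho$. It sets
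$$W_{j+1}=f\big(\mathcal N_{\epsilon_j}(W_j)\big),$$
measures $\{W_m,I-W_m\}$, and reports "$\mu\ge a+t$" on the first outcome.

For the analysis, fix $\varrho$ with $\mu\le a$. We will write each $\mathcal N_{\epsilon_j}(W_j)$ as $J^\dagger W_jJ$, with the hypotheses on $J$ in Lemma 8.2 holding for suitable $H'=H_j$ and $H=H_{j+1}$. The input will be represented by a unit vector in $\ker H_m$. We will also check that $W_0$ is $(H_0,k,1/140)$-small, which suffices because $1/140<\delta_0$.

Then $m$ applications of the lemma bound the error by $\delta_m$, which is at most (6). The case $\mu\ge a+t$ is symmetric, because the operators $I-W_j$ obey the same recursion. In both algorithms we write $\Pi=\mathbf 1[X\ge a+t/2]$.

### 8.2 One copy of each source

*Proof of Theorem 2.6.* Take $\bar\epsilon=t/(4n)$, $k=10^{-6}t^2/n$ and $W_0=\Pi$. Fix a unit vector $|0\rangle$ in each $\mathcal H_i$. Let $\mathcal N_\epsilon$ be the tensor product of the maps $Y\mapsto(1-\epsilon)Y+\epsilon\langle0|Y|0\rangle I$. It corresponds to replacing each source by $|0\rangle$ with probability $\epsilon$.

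Given a purification $\omega_i\in\mathcal S_i=\mathcal H_i\otimes\mathcal H_i'$, let
$$\mathcal S_i'=\mathcal S_i\oplus(\mathcal H_i\otimes\mathcal S_i)=\mathcal H_i\otimes(\mathcal H_i'\oplus\mathcal S_i),\qquad J_i\psi=\sqrt{1-\epsilon}\,\psi\oplus\sqrt\epsilon\,(|0\rangle\otimes\psi).$$
Put
$$h_i=I-|\omega_i\rangle\langle\omega_i|,\qquad h_i'=I-|J_i\omega_i\rangle\langle J_i\omega_i|,\qquad G_i=0\oplus(I\otimes h_i).$$
Then (4) holds. Every operator $W$ on $\bigotimes_i\mathcal H_i$ commutes with the $G_i$ and satisfies $J^\dagger WJ=\mathcal N_\epsilon(W)$.

Start from a purification of $\varrho$, and apply this construction with rates $\epsilon_{m-1},\dots,\epsilon_0$ in turn, each time taking $J_i\omega_i$ as the new purification. The last vector purifies
$$\tilde\varrho=\bigotimes_i\big((1-\epsilon')\rho_i+\epsilon'|0\rangle\langle0|\big)$$
for some $\epsilon'\le\bar\epsilon$, and $H_0$ is its excitation count $N$.

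Changing one factor at a time and using the Lipschitz property, we see that $\tilde\mu=\mathbf E_{\tilde\varrho}[X]$ satisfies $|\tilde\mu-\mu|\le\bar\epsilon n=t/4$. By Theorem 6.1 for $\tilde\varrho$,
$$W_0\le\frac{16}{t^2}(X-\tilde\mu)^2\le\frac{512n}{t^2}(H_0+1).$$
Since $k\ge1$, the test $W_0$ is $(H_0,k,1/140)$-small. Finally, (6) equals $\exp(-\Omega(t^3/n^2))$. ∎

### 8.3 Two copies of each source

Above, the rate had to be $O(t/n)$ because discarding a source shifts the mean. Discarding a spare copy does not shift it. We prove a slightly stronger statement than Theorem 2.5, which follows by taking $\eta=1/2$ and dropping copies at random.

**Theorem 8.3.** *In the setting of Theorem 2.5, suppose that each source supplies one copy, and independently with known probability $\eta\in(0,1/2]$ supplies a second. Then error probability $\exp(-\Omega(\eta t^2/v))$ is achievable.*

*Proof.* Take $\bar\epsilon=1/2$ and $k=10^{-6}\eta t^2/v$.

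**The tests.** Let $\mathfrak A_i$ be the algebra of pairs $(Y_2,Y_1)$, where $Y_1$ acts on $\mathcal H_i$, and $Y_2$ acts on $\mathcal H_i^{\otimes2}$ and commutes with the swap. An element $0\le W\le I$ of $\bigotimes_i\mathfrak A_i$ specifies a test for every pattern of copy numbers. Let $\mathcal N_\epsilon$ be the tensor product of the maps
$$(Y_2,Y_1)\mapsto\Big((1-\epsilon)Y_2+\frac\epsilon2(Y_1\otimes I+I\otimes Y_1),\ Y_1\Big).\tag{7}$$
Thus each doubled source loses a random one of its copies with probability $\epsilon$. The test $W_0$ keeps one random copy of each source and measures $\Pi$.

**Counting excitations.** The algebra $\mathfrak A_i$ has a natural $*$-representation on $\mathcal S_i=\operatorname{Sym}^2(\mathcal L_i)\oplus\mathcal L_i$. We write vectors of $\mathcal S_i$ as $\psi=(\psi_2,\psi_1)$. For $0<\beta\le1$, define $h_i^\beta$ by
$$\langle\psi,h_i^\beta\psi\rangle=\tfrac12\|\psi_2-\beta\,\psi_1\otimes\omega_i\|^2.$$
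Then $0\le h_i^\beta\le I$. Its kernel contains the unit vector $(\beta\,\omega_i\otimes\omega_i,\ \omega_i)/\sqrt{1+\beta^2}$, which represents a source doubled with probability $\beta^2/(1+\beta^2)$.

Put $\eta_m=\eta$ and $\eta_j=(1-\epsilon_j)\eta_{j+1}$. Define $\beta_j^2=\eta_j/(1-\eta_j)$ and $H_j=\sum_ih_i^{\beta_j}$. The input is then represented by a vector in $\ker H_m$. Moreover $\eta/2\le\beta_j^2\le1$ for every $j$.

**One round.** Let $\epsilon=\epsilon_j$, $\beta=\beta_{j+1}$ and $\kappa=(1+\epsilon\beta^2)^{-1/2}$. Then $\beta_j=\kappa\beta\sqrt{1-\epsilon}$.

Decompose $\psi_2=\chi\otimes\omega_i+\zeta$, where $\zeta=(I\otimes Q_i)\psi_2$, and put $\nu=\chi-\beta\psi_1$. In this notation,
$$2\langle\psi,h_i^\beta\psi\rangle=\|\nu\|^2+\|\zeta\|^2.$$
Let $\mathcal F_i=\mathbb C|*\rangle\oplus\mathcal L_i$, and define $J_i:\mathcal S_i\to\mathcal S_i\otimes\mathcal F_i$ by
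$$J_i\psi=\Big(\sqrt{1-\epsilon}\,\psi_2,\ \kappa(\psi_1+\epsilon\beta\chi)\Big)\otimes|*\rangle+\sqrt\epsilon\,\big(\kappa\,\nu\otimes\omega_i+\zeta\big).$$
The last term lies in $\mathcal L_i\otimes\mathcal L_i$. Its first factor is the one-copy summand of $\mathcal S_i$, and its second factor lies in $\mathcal F_i$.

The pair $\big(\kappa(\psi_1+\epsilon\beta\chi),\ \sqrt\epsilon\,\kappa\nu\big)$ is obtained from $(\psi_1,\ \sqrt\epsilon\,\chi)$ by the orthogonal matrix $\kappa\left(\begin{smallmatrix}1&\sqrt\epsilon\beta\\-\sqrt\epsilon\beta&1\end{smallmatrix}\right)$. So for $Y=(Y_2,Y_1)$,
$$\langle J_i\psi,(Y\otimes I)J_i\psi\rangle=(1-\epsilon)\langle\psi_2,Y_2\psi_2\rangle+\epsilon\langle\psi_2,(Y_1\otimes I)\psi_2\rangle+\langle\psi_1,Y_1\psi_1\rangle.$$
Since $\psi_2$ is symmetric, $J_i$ is an isometry that implements (7).

Let $h_i'=h_i^{\beta_j}\otimes I$. Using $\chi-\kappa^2\beta(\psi_1+\epsilon\beta\chi)=\kappa^2\nu$, we compute
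$$2\langle J_i\psi,h_i'J_i\psi\rangle=(1-\epsilon)\big(\kappa^4\|\nu\|^2+\|\zeta\|^2\big)+\epsilon\beta_j^2\big(\kappa^2\|\nu\|^2+\|\zeta\|^2\big)\le\|\nu\|^2+\|\zeta\|^2.$$
This is the first condition in (4).

For the second, let $G_i$ act on $\mathcal F_i$ as $0\oplus\frac12(\kappa^{-2}P_i+Q_i)$. Then $0\le G_i\le I$, and
$$\langle J_i\psi,G_iJ_i\psi\rangle=\frac\epsilon2\big(\|\nu\|^2+\|\zeta\|^2\big)=\epsilon\langle\psi,h_i^\beta\psi\rangle.$$
The operator $W_j\otimes I$ commutes with every $G_i$, and tensoring with $I$ does not affect smallness. Hence Lemma 8.2 applies.

**The initial test.** Let $\mathcal C_i$ be the channel from $\mathcal S_i$ to $\mathcal L_i$ that measures the number of copies and keeps the first one, and let $\mathcal C=\bigotimes_i\mathcal C_i$. By symmetry, $W_0$ is represented by $\mathcal C^*(\Pi)$.

Put $\xi=\psi_2-\beta_0\,\psi_1\otimes\omega_i$. Using the symmetry of $\psi_2$ again,
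$$\|(Q_i\otimes I)\psi_2\|=\|(I\otimes Q_i)\xi\|\le\|\xi\|,\qquad\beta_0\|Q_i\psi_1\|=\|(Q_i\otimes I)(\psi_2-\xi)\|\le2\|\xi\|.$$
Therefore $\mathcal C_i^*(Q_i)\le10\beta_0^{-2}h_i^{\beta_0}$, and so $\mathcal C^*(N)\le20H_0/\eta$.

By Theorem 6.1, $\Pi\le4(X-\mu)^2/t^2\le128v(N+1)/t^2$. Applying $\mathcal C^*$ gives
$$W_0\le\frac{128v}{t^2}\Big(\frac{20H_0}\eta+1\Big).$$
Since $k\ge1$, the right side is at most $128\cdot21\cdot10^{-6}<1/140$ on the range of $\mathbf 1[H_0\le k]$. Finally, (6) equals $\exp(-\Omega(\eta t^2/v))$, which completes the proof. ∎
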